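# The memory cost of decentralized finite-element filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear finite-element model of a field is to be estimated by $N$ nodes on a connected network of bounded degree. Each node is responsible for a subdomain of bounded size and exchanges data with its neighbors $L$ times per sample. The paper studies how many real variables a node must keep between samples (the *order* of the filter) for the noise-free error to vanish at a prescribed exponential rate, in exact arithmetic. Under collective detectability alone, order $O(1)$ suffices for explicit lumped-mass time stepping, $O(\log N)$ for backward Euler stepping with lumped mass or on a chain of nodes, and $O(1+\sqrt{N/L})$ for every linear model.

For heat conduction in a rod, with $L$ and the rate fixed, these orders are optimal. The logarithmic lower bound holds for internally stable linear periodic filters and a sensor at one end. The square-root lower bound holds for the exactly sampled model, for all continuous filters (including nonlinear and time-varying ones), and for every sensor layout that measures no subdomain completely. Finally, for exactly sampled lumped-mass models with uniformly bounded data and Kalman covariance, a filter of square-root order comes arbitrarily close to the centralized covariance with $L$ independent of $N$.

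## I. Introduction

Sensor networks are a standard means of monitoring temperature, pollutant concentration and other quantities that evolve over large regions. Their data can be processed at one fusion center or by many communicating nodes. The second arrangement is attractive insofar as it is *scalable*: the resources of a node should depend on its own subdomain and not on the size of the region.

Distributed observers [2]–[7] converge under collective detectability, which is the weakest possible assumption. However, every node reconstructs the entire state, so that its order grows linearly with the size of the system. Partition-based filters [8], [9] keep only local states, but they start from a sparse discrete-time model, and their guarantees need further conditions such as weak coupling. In [11], [12], optimal gains are shown to decay in space, which does not settle how the nodes are to propagate a dense model. Sampling does make the model dense, and in [10] sparsity is recovered through an approximation.

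For fields, Battistelli, Chisci, Forti, Selleri and Pelosi [1] proposed a scalable finite-element (FE) Kalman filter based on the parallel Schwarz method. They replace the dense backward Euler model by a scheme with delayed interface terms and count the resulting error as noise. Stability is then obtained under local observability and a condition on a covariance boosting factor. The discretization error, however, is a linear function of the field and not an exogenous disturbance. Hence the basic question remains: can a scalable filter converge for the model it is meant to track and, if not, how large must the nodes be?

The present paper answers this question in three parts, for subdomains of bounded size and networks of bounded degree.

First, filters are constructed under collective detectability alone. Their order is $O(1)$ for explicit local models, $O(\log N)$ for backward Euler models with lumped mass or on a chain, and $O(1+\sqrt{N/L})$ for arbitrary linear models.

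Second, the last order is shown to be compatible with nearly optimal accuracy, uniformly in $N$. This holds for exactly sampled models with a local generator and with uniformly bounded data and Kalman covariance.

Third, matching lower bounds are proved for a rod. In particular, no continuous filter of bounded order and bounded $L$ tracks the exactly sampled heat equation at a rate independent of $N$, as long as no subdomain is measured completely. This remains true under local observability. A lower bound of order $N^{1/(d+1)}$ is also obtained for generic exactly sampled lumped-mass models in dimension $d$, when a fixed fraction of the modes must be tracked. I am not aware of earlier lower bounds on the order that grow with the network when each node estimates only its own subdomain.

Section II states the problem and Section III collects the centralized facts. Section IV constructs the filters, and Section V treats Kalman performance. Section VI proves the lower bounds, Section VII applies the results to heat conduction, and Section VIII concludes.

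## II. Problem Formulation

FE discretization of an unforced parabolic equation gives $M\dot x+Sx=0$, with $x\in\mathbb R^n$, mass matrix $M$ and stiffness matrix $S$. The mass is *lumped* if $M$ is diagonal. With sampling period $T$, forward Euler, backward Euler and exact sampling give, respectively,

$$A=I-TM^{-1}S,\qquad A=(M+TS)^{-1}M,\qquad A=e^{-TM^{-1}S}. \tag{1}$$

The mesh vertices are divided among $N\ge2$ nodes. Node $m$ is responsible for a block $x^m$ of between $1$ and $b$ components, and

$$x_{k+1}=Ax_k+w_k,\qquad y^m_k=C^mx^m_k+v^m_k. \tag{2}$$

Let $C=\text{block-diag}(C^m)$, and write $x_k(j)$ for the value at vertex $j$. Unless stated otherwise, $A$ is any real matrix.

The nodes form a connected undirected graph, and $\mathcal B(m,r)$ is the set of nodes within $r$ hops of $m$. A matrix has *range* $r$ if its $(m,j)$ block vanishes for $j\notin\mathcal B(m,r)$. It is *local* if it has range one, as $M$ and $S$ do. The letter $c$ denotes constants that depend only on the maximum degree.

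A *filter of order $\mu$ with $L$ exchanges per sample* has states $z_k^m\in\mathbb R^\mu$, a fixed initial state, and recursions

$$z^m_{k+1}=f^m_k\big(z^j_k,y^j_k:\ j\in\mathcal B(m,L)\big),\qquad \hat x^m_k=g^m_k\big(z^j_k,y^j_k:\ j\in\mathcal B(m,L)\big). \tag{3}$$

It is *continuous* if all the $f^m_k$ are. The maps are designed off-line from the model, and no limit is placed on the messages sent within a sampling interval. Overlapping subdomains and stored past data count toward $\mu$.

Given $\rho>0$, the filter has *rate $\rho$* if, in the absence of noise,

$$\sup_{\|x_0\|\le1}\|\hat x_k-x_k\|=o(\rho^k).$$

It is *$\rho$-stable* if, in addition, it is linear with constant or periodic coefficients, it starts from zero, and its unforced response to any initial state is $o(\rho^k)$. The aim is to find the least possible order.

## III. Centralized Filtering and Slow Modes

An eigenvalue $\alpha$ of $A$ is *slow* if $|\alpha|\ge\rho$. Let $X_\rho$ be the real invariant subspace of the slow eigenvalues, and let $\nu=\dim X_\rho$. Noise-free trajectories in $X_\rho$ are also called slow. Notice that $A$ is invertible on $X_\rho$.

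**A1** (collective detectability). No eigenvector of $A$ with a slow eigenvalue lies in $\ker C$.

For $\rho=1$ this is ordinary detectability. It is necessary even for a centralized filter. Otherwise two opposite trajectories that are not $o(\rho^k)$ would both produce zero measurements.

**Lemma 1.** For every $\rho$-stable filter there are periodic linear maps $Z_k$ such that, along every slow trajectory, $z_k=Z_kx_k$ solves (3) and gives $\hat x_k=x_k$. If $\rho\le1$, noises bounded in mean square produce an error bounded in mean square.

*Proof:* Over one period $\tau$, a slow trajectory gives $z_\tau=\Phi z_0+\Gamma x_0$, where $\Phi$ has spectral radius below $\rho^\tau$. Hence the Sylvester equation $Z_0A^\tau=\Phi Z_0+\Gamma$ has a solution on $X_\rho$, and propagating it defines $Z_k$.

The corresponding error is $D_kA^kx_0$ with $D_k$ periodic, and it is $o(\rho^k)$. The functionals on $X_\rho$ whose iterates under $A^\tau$ are $o(\rho^{j\tau})$ form an invariant subspace. Its complexification contains no eigenvector, so it is zero. Thus $D_k=0$.

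With noise, let $\Pi$ be the spectral projector onto $X_\rho$. The vectors $(I-\Pi)x_k$ and $z_k-Z_k\Pi x_k$ obey a cascade of exponentially stable recursions driven by the noises. The error is a periodic linear function of these vectors and of $v_k$. ∎

## IV. Distributed Filters of Small Order

Fix a rooted spanning tree. Its depth-first *walk* starts at the root and has $2N-1$ *stops*. Consecutive stops are neighbors, and each node hosts at least one and at most $c$ stops.

### A. Explicit models

The first result covers lumped-mass forward Euler stepping with up to $L$ substeps per sample. The reduction to a single channel by generic feedback follows Corfmat and Morse [13]; see also [2], [3]. The additional point here is that the resulting compensator can be spread over the network.

**Theorem 1.** Let A1 hold and let $A$ have range $L$. Then there is a time-invariant $\rho$-stable filter of order at most $cb$.

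*Proof:* Give each node a copy $\hat x^m$ and an auxiliary vector $p^m$ of the same size, with

$$\hat x_{k+1}=A\hat x_k+G_1p_k,\qquad p_{k+1}=G_2p_k+G_3(y_k-C\hat x_k).$$

Here $G_1,G_3$ are block diagonal and $G_2$ has range $L$. With $e=x-\hat x$, the pair $(e,p)$ evolves according to

$$\Phi=\begin{bmatrix}A&-G_1\\ G_3C&G_2\end{bmatrix}.$$

*Step 1: the slow eigenvalues of $\Phi$ can be made simple.* The polynomial $\chi(\alpha,G)=\det(\alpha I-\Phi)$ has degree at most one in each free entry of $G=(G_1,G_2,G_3)$, since each enters through a term of rank at most one. Therefore $\chi=\chi_0(\alpha)\chi_1(\alpha,G)$, where $\chi_0$ collects the irreducible factors independent of $G$ and $\chi_1$ is square-free.

For $|\alpha|\ge\rho$, consider the complex choice

$$G_1=I,\qquad G_2=\alpha I-(\alpha I-A)^*,\qquad G_3=C^\top.$$

A null vector of $\alpha I-\Phi$ then satisfies $p=-(\alpha I-A)e$ and

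$$\big[(\alpha I-A)^*(\alpha I-A)+C^\top C\big]e=0,$$

so it vanishes by A1. Thus $\chi_0$ has no slow root. It now suffices to fix a real $G$ at which the discriminant of $\chi_1$ in $\alpha$ is nonzero.

*Step 2: reduction to one input and one output.* Add two scalar registers per node,

$$r^m_{k+1}=\sum_{j\text{ child of }m}r^j_k+(h^m)^\top\mathrm{col}(y_k^m-C^m\hat x^m_k,\ p^m_k),\qquad s^m_{k+1}=s_k^{\mathrm{parent}(m)},$$

with $s^{\rm root}_{k+1}=u_k$. Node $m$ adds $\mathrm{col}(-d_1^m,d_2^m)s^m_k$ to its update of $(\hat x^m,p^m)$. Put $d^m=\mathrm{col}(d_1^m,d_2^m)$.

The system from $u$ to $r^{\rm root}$ has order $n'=2n+2N$. It is a cascade of a nilpotent system, $\Phi$, and another nilpotent system. Let $\alpha$ be a slow eigenvalue of $\Phi$, with right eigenvector $(e,p)$ and left eigenvector $\psi$, and let $t_m$ be the depth of node $m$. This mode is observable and controllable provided that

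$$\sum_m\alpha^{-t_m}(h^m)^\top\mathrm{col}(C^me^m,p^m)\ne0,\qquad \sum_m\alpha^{-t_m}(\psi^m)^\top d^m\ne0.$$

By A1, $Ce$ and $p$ cannot both vanish. So both expressions are nonzero linear forms in $h$ and $d$, and a generic real choice serves all slow modes. A strictly proper observer-based compensator of order $n'$ then places all closed-loop eigenvalues in $|\alpha|<\rho$.

*Step 3: distribution of the compensator.* The last property survives small changes in the numerator and denominator of the compensator. For generic coefficients, Euclid's algorithm lowers the degree by exactly one at each step. The transfer function can thus be taken to be a continued fraction

$$\cfrac{\beta_1}{\alpha-a_1-\cfrac{\beta_2}{\alpha-a_2-\cdots}}$$

of length $n'$. It has a tridiagonal realization with input and output at the first coordinate. Assign consecutive coordinates to consecutive stops of the walk, at most $2(b+1)$ per stop.

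The result has the form (3) and order at most $cb$. Its error is $o(\rho^k)$ for all initial conditions. Taking $x=0$ gives the same bound for its unforced state. ∎

### B. Implicit and arbitrary models

When $A$ is dense, the nodes cannot run a copy of the model. Suppose $\nu\ge1$, since otherwise the zero estimate suffices. The filters below forget their initial state and each measurement after a bounded time. After a bounded transient they are also exact on slow trajectories. Such a filter is $\rho$-stable, because on the complementary invariant subspace both $x_k$ and $\hat x_k$ are $o(\rho^k)$.

Let $\tau$ be the least power of two not smaller than $(\nu+6)(\nu+N)$.

**Lemma 2.** Let A1 hold, and assign to each node at most $q$ linear functionals on $X_\rho$. There is a $\tau$-periodic linear procedure, with one exchange per step and $q+1$ registers per node, that supplies each node with its functionals of $x_k$ at $k=\tau,2\tau,\dots$ along every slow trajectory. It uses only the measurements of the preceding period.

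*Proof:* By A1 and invertibility, the measurements of any $\nu$ consecutive steps span the dual of $X_\rho$. Reserve $\nu$ slots of $\nu+N$ steps in each period. In the first $\nu$ steps of each slot, select one scalar measurement that is linearly independent of those already selected. Broadcast it during the rest of the slot, using one register per node.

The selected measurements form a basis of the dual of $X_\rho$. Each node accumulates its $q$ combinations of them as they arrive. ∎

The functionals may equally refer to $x_{k+s}$ for any fixed $s$. It remains to turn one delivery per period into one estimate per step. Part (i) below adapts the recursive checkpointing of [14], [15], and part (ii) uses a systolic pipeline [16].

**Theorem 2.** Let A1 hold.

(i) Suppose $A=E^{-1}F$ with $E,F$ local. Suppose also that $EF=FE$, or that the network is a chain and $E$ is symmetric positive definite. Then there is a $\rho$-stable filter with $L=1$ and order at most $cb\log n$.

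(ii) For arbitrary $A$ and $L$, there is a $\rho$-stable filter of order at most $c\big(b+\sqrt{b\nu/L}\big)$.

Lumped-mass backward Euler stepping on any mesh falls under (i), with $E=I+TM^{-1}S$ and $F=I$.

*Proof:* (i) Halve each period repeatedly. To each resulting interval $[t,t+2^j)$ we attach a *seed*, which consists of $O(b)$ numbers per node and is linear in $x_t$. Two properties are required:

- For $j=0$, the seed gives $x_t^m$ to node $m$.
- For $j\ge1$, the seeds of the two halves can be computed from it in $2^{j+1}$ steps, with $O(b)$ registers per node.

If $EF=FE$, take $\sigma=E^{-(2^j-1)}x_t$. The seeds of the halves are $E^{2^{j-1}}\sigma$ and $F^{2^{j-1}}\sigma$, and each needs $2^{j-1}$ local multiplications.

On a chain, cut after every node whose index is a multiple of $2^j$ and at most $N-2^j$. These partitions are nested as $j$ varies. Each group has fewer than $2^{j+1}$ nodes, and at least $2^j$ unless it is the whole chain.

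A group stores its part of $x_t$, together with the states at times $t,\dots,t+2^j$ of the at most two nodes adjacent to it. Spread over the group, this is $O(b)$ numbers per node. Since principal submatrices of $E$ are invertible, these data determine the solution of $Ex_{k+1}=Fx_k$ in the group throughout the interval. The group's part of both new seeds is therefore a linear function of its own data. To evaluate it, shift copies of the data left and right, one hop per step, while each node accumulates its outputs.

For the schedule, put $a_0=0$ and $a_j=a_{j-1}+2^{j+1}$, and start splitting the seed of $[t,t+2^j)$ at time $t-a_j$. The first half is then ready on time and the second is ready $2^{j-1}$ steps early. A seed of level $j$ occupies registers for $O(2^j)$ steps, and such seeds are started $2^j$ steps apart. Each level thus needs $O(b)$ registers per node. There are $1+\log_2\tau=O(\log n)$ levels, and Lemma 2 supplies the top-level seeds with the required lead.

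(ii) Let $r=\min\{N,\lceil\sqrt{\nu L/b}\,\rceil\}$. Cut the walk into segments of between $r$ and $2r$ stops. By Lemma 2, at the start of each period every segment can receive all $\nu$ coordinates of the slow state, at most $\lceil\nu/r\rceil$ per stop. Any later $x^m_k$ is a sum of contributions, one computable at each stop of the segment.

Put $\Lambda=1+\lceil4r/L\rceil\le\tau$. During step $k-\Lambda$, the first stop creates a zero accumulator of size $b$ for each stop of the segment, intended for that stop's estimate at time $k$. It sends them off in $L$ packets, one per exchange, each containing at most $\lceil2r/L\rceil$ accumulators.

A packet moves one hop per exchange to the end of the segment and back. On the way out, each stop adds its contributions, using the coordinates of the period in which the packet was created. On the way back, each stop removes its own accumulator and keeps it until time $k$.

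A stop holds at most two packets, $\Lambda$ finished estimates and three generations of coordinates. The order is therefore at most $c(b+br/L+\nu/r)$. The choice of $r$ and the inequality $\nu\le bN$ give the claim. ∎

*Remark 1.* In Theorem 1 with $L=1$, the coefficients, messages and operations per node are also bounded independently of $N$. In Theorem 2, and in Theorem 3 below, the off-line coefficient tables grow with $N$. The noise gains in Theorems 1 and 2 may grow with $N$ as well. The next section removes this last defect for exactly sampled fields.

## V. Distributed Kalman Filter for Sampled Fields

**A2.** The model has $A=e^H$ with $H$ local, and $x_0$ has finite second moment. The noises are zero-mean, white and mutually uncorrelated, with block-diagonal covariances $Q,R$. The Riccati equation

$$P=A(P^{-1}+C^\top R^{-1}C)^{-1}A^\top+Q$$

has a solution $P>0$. The spectral norms of $H,C,Q^{\pm1},R^{\pm1},P$ are at most $\gamma$, where $\gamma>1$.

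The steady-state Kalman gain is $K=PC^\top(CPC^\top+R)^{-1}$, and the filtered covariance is $P-KCP$. Put $\Phi=A(I-KC)$. The inequalities $\Phi P\Phi^\top\le P-Q$ and $P\ge Q$ give

$$\|\Phi^k\|\le\gamma\theta^k,\qquad\theta=(1-\gamma^{-2})^{1/2}. \tag{4}$$

Let $\ell=\lfloor L/2\rfloor$. In this section, $o(1)$ refers to $\ell\to\infty$ and is uniform over all models with the same $\gamma$.

There are gains $K_\ell$ of range $\ell$ with $\|K_\ell-K\|=o(1)$; compare [11]. Indeed, the Riccati iterates started from $P_0=\gamma I$ satisfy

$$P\le P_i\le P+\Phi^i(P_0-P)(\Phi^i)^\top,$$

so they converge uniformly. Each iterate, and its gain, is built from local matrices by finitely many sums, products, exponentials and inverses of uniformly positive definite matrices. The last two operations can be uniformly approximated by polynomials.

The difficulty lies in the prediction $\sum_{i<k}A^{k-i}u_i$, where $u_i$ is the correction at time $i$. Truncating $A$ would create an error proportional to the field. Instead, corrections are merged into dyadic blocks as they age, as in fast convolution [17]. Older blocks are propagated more accurately, and the oldest exactly.

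Let $J\ge1$ be minimal with $\ell2^J\ge n$. For $j<J$, let $p_{j,q}$ be the Taylor polynomial of degree $\ell2^j$ of $\lambda\mapsto e^{q\lambda}$. Let $p_{J,q}$ be a polynomial of degree below $n$ with $p_{J,q}(H)=A^q$, which exists by the Cayley–Hamilton theorem.

**Algorithm 1.**

1. *Correction.* Set $r_k=y_k-C\bar x_k$, $u_k=K_\ell r_k$ and $\hat x_k=\bar x_k+u_k$.
2. *Merging.* Set $s_{0,t}=u_t$. For $j<J$ and $t\ge0$ a multiple of $2^{j+1}$, form
$$s_{j+1,t}=s_{j,t}+p_{j,-2^j}(H)\,s_{j,t+2^j}.$$
If $j+1=J$ and $t>0$, also add $A^{2^J}s_{J,t-2^J}$.
3. *Activation.* The vector $s_{0,t}$ becomes active at time $t+1$. For $j\ge1$, $s_{j,t}$ becomes active at time $t+4\cdot2^j$ and replaces the vectors from which it was formed.
4. *Prediction.* Set $\bar x_k=\sum p_{j,k-t}(H)s_{j,t}$, summed over the vectors active at time $k$.

**Theorem 3.** Let A2 hold. There is $\rho<1$, depending only on $\gamma$, with the following property. For every $\varepsilon>0$ there is $L_0(\gamma,\varepsilon)$ such that, for $L\ge L_0$, Algorithm 1 is a filter of rate $\rho$ and order at most $cb(1+\sqrt{n/L})$, and

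$$\limsup_{k\to\infty}\big\|\mathbb E(x_k-\hat x_k)(x_k-\hat x_k)^\top-(P-KCP)\big\|\le\varepsilon.$$

*Proof: Order.* The correction uses $\ell$ exchanges. The remaining $\ell$ allow $\ell$ multiplications by $H$ per step, on all stored vectors in parallel. Merging at level $j$ takes $2^j$ steps, so by induction $s_{j,t}$ is available in step $t+2^{j+1}-2$. The extra top-level term takes $2^J$ steps and can be started $2^J$ steps before it is needed.

The predictions from $s=s_{j,t}$ are evaluated by the splitting of Paterson and Stockmeyer [18]. Put $\beta=2^{\lceil j/2\rceil}$. In at most $2^j$ steps, compute and store $H^{\ell\beta i}s$ for $0\le i<2^j/\beta$.

Multiplying copies of these vectors by $H$ a further $\ell\beta$ times takes $\beta$ steps. In the process each node sees its block of every $H^is$ with $i\le\ell2^j$, and can accumulate $\beta$ predictions. Repeating this batch yields one prediction per step with $O(b2^{j/2})$ registers.

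For $j\ge1$ the first batch ends before activation. For $j=0$ no preparation is needed and a batch takes one step. Since $s_{j,t}$ is discarded by time $t+8\cdot2^j$, each level holds a bounded number of such vectors. Summing over $j\le J$ gives the stated order.

*Perturbation.* Let $\xi_k=\sum A^{k-t}s_{j,t}$, summed over the active vectors. Then

$$\bar x_k=\xi_k+d'_k,\qquad \xi_{k+1}=A(\xi_k+u_k)+d_k.$$

Here $d'_k$ is the sum of $(p_{j,k-t}(H)-A^{k-t})s_{j,t}$ over the active vectors with $j<J$, at most eight per level. The term $d_k$ is the sum of

$$A^{8\cdot2^j}\big(p_{j,-2^j}(H)-A^{-2^j}\big)s_{j,t+2^j}$$

over the vectors $s_{j+1,t}$ activated at time $k+1$, at most one per level. The exact top-level operations contribute nothing.

For $j<J$, the vector $s_{j,t}$ combines $2^j$ corrections with coefficients of norm at most $e^{\gamma2^j}$. Moreover, for $|q|\le8\cdot2^j$,

$$\|p_{j,q}(H)-A^q\|\le\sum_{i>\ell2^j}\frac{(8\gamma2^j)^i}{i!}\le2^{-\ell2^j}e^{16\gamma2^j}.$$

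Fix $\theta<\rho_1<\rho<1$. Each of $d_k,d'_k$ therefore has the form $\sum_{i\le k}D_{k,i}u_i$, with

$$\sum_{i\le k}\rho_1^{-(k-i)}\|D_{k,i}\|\le\sum_{j\ge0}8\cdot2^j\big(e^{25\gamma}\rho_1^{-8}2^{-\ell}\big)^{2^j}=o(1). \tag{5}$$

*Error.* With $e_k=x_k-\xi_k$, direct substitution gives

$$\begin{aligned}
r_k&=Ce_k+v_k-[Cd'_k],\\
e_{k+1}&=\Phi e_k+w_k-AKv_k+[A(K-K_\ell)r_k+AKCd'_k-d_k],\\
x_k-\hat x_k&=(I-KC)e_k-Kv_k+[(K-K_\ell)r_k-(I-KC)d'_k].
\end{aligned}$$

Without the brackets, these are the equations of the steady-state Kalman filter.

In the noise-free case put $m_k=\max_{i\le k}\rho_1^{-i}\|r_i\|$. By (4) and (5), $m_k\le c_\gamma\|x_0\|+o(1)m_k$, with $c_\gamma$ depending only on $\gamma$. For large $\ell$ the error is thus $O(\rho_1^k)\|x_0\|$, which gives rate $\rho$.

By superposition, we may now take $x_0=0$ in the noisy case. Use the norm $|\zeta|_*=\|\mathbb E\zeta\zeta^\top\|^{1/2}$, which satisfies $|D\zeta|_*\le\|D\||\zeta|_*$. The same estimate without weights gives $\sup_k|r_k|_*\le c_\gamma$. All the brackets are then $o(1)$ in this norm. By (4), so is the difference between the error and that of the steady-state Kalman filter. The covariance of the latter tends to $P-KCP$, whose norm is at most $\gamma$. ∎

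## VI. Stability Analysis: Lower Bounds on the Order

A *rod* is a chain of nodes that hold consecutive vertices of a one-dimensional mesh with linear elements. The mesh and the diffusivity may be nonuniform, and the mass may be consistent or lumped. Thus $M>0$ and $S\ge0$ are symmetric and tridiagonal, with $M_{j,j+1}\ge0>S_{j,j+1}$.

If $S\phi=\lambda M\phi$, then $\lambda\ge0$ and the three-term recurrence gives

$$\phi(j)=\phi(1)\,\frac{\pi_{j-1}(\lambda)}{\prod_{i<j}(\lambda M_{i,i+1}-S_{i,i+1})}, \tag{6}$$

where $\pi_{j-1}$ is the leading minor of order $j-1$ of $S-\lambda M$. Hence the eigenvalues are simple, and eigenvectors vanish at neither end. After multiplication by a common positive denominator, the ratios $\phi(j)/\phi(1)$ with $j\le r$ are polynomials in $\lambda$ of degree below $r$.

### A. Exactly sampled models

**A3.** Every $C^m$ has a kernel of dimension at least $\kappa\ge1$.

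For a set $\mathcal I$ of vertices and an integer $W\ge1$, call $(\mathcal I,W)$ *free* if the values $x_i(j)$, $j\in\mathcal I$, $0\le i<W$, can be prescribed arbitrarily along a slow trajectory. The next lemma uses the Borsuk–Ulam theorem in the manner of nonlinear width bounds [19].

**Lemma 3.** Let A3 hold and let $A$ be diagonalizable. Let $\mathcal I$ consist of the vertices of the nodes in $\mathcal B(m,2WL)$, and suppose $(\mathcal I,W)$ is free. Then every continuous filter of rate $\rho$ satisfies

$$\mu\,|\mathcal B(m,2WL)|\ge\kappa W\,|\mathcal B(m,WL)|.$$

*Proof:* For $0\le i<W$, prescribe $x_i^j$ arbitrarily in $\ker C^j$ on the smaller ball, and zero on the rest of the larger ball. A linear right inverse realizes these arrays by a subspace $X\subset X_\rho$ of dimension at least $\kappa W|\mathcal B(m,WL)|$. For some $\delta>0$, every $x\in X$ satisfies $\|(A^ix)^j\|\ge\delta\|x\|$ for some $i<W$ and some $j$ in the smaller ball.

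Fix $k$ and a sphere in $X$ centered at the origin. For $x$ on the sphere, run the filter along the slow trajectory with $x_k=x$. The memory of the larger ball at time $k$ is a continuous function of $x$. If the claimed inequality fails, this memory has dimension below $\dim X$. By the Borsuk–Ulam theorem, it then takes the same value at some pair $\pm x$.

For both trajectories, all measurements in the larger ball vanish at times $k,\dots,k+W-1$. By (3), the estimates in the smaller ball coincide at these times, whereas the true values are opposite. One of the two errors is therefore at least $\delta\|x\|$.

Since $A$ is diagonalizable, the radius can be taken as a fixed multiple of $\rho^k$ while keeping $\|x_0\|\le1$. Letting $k\to\infty$ contradicts rate $\rho$. ∎

**Theorem 4.** Let A3 hold, and consider any continuous filter of rate $\rho$.

(i) For a rod with $A=\exp(T(aI-M^{-1}S))$, any real $a$ and any $T>0$,

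$$\mu\ge\frac\kappa2\left\lfloor\sqrt{\frac{\nu}{3bL}}\right\rfloor.$$

(ii) Let $M$ be lumped, let $S$ be symmetric and irreducible, and let $A=\exp(T(\mathrm{diag}(a)-M^{-1}S))$. Suppose some node satisfies $c_1r^d\le|\mathcal B(m,r)|\le c_2r^d$ whenever $r\ge1$ and $c_2r^d\le N$. Then, for almost every $a\in\mathbb R^n$ and all $T>0$ outside a countable set depending on $a$,

$$\mu\ge\frac{\kappa c_1}{2^dc_2}\left\lfloor\left(\frac{\nu}{bc_2(2L)^d}\right)^{1/(d+1)}\right\rfloor.$$

*Proof:* In each case let $W$ be the displayed integer part, which we may assume positive. In (i) take $m=1$. The set $\mathcal I$ of Lemma 3 then satisfies $|\mathcal I|W\le\nu$. The ratio of the two ball sizes is at least $1/2$ in (i) and $c_1/(2^dc_2)$ in (ii). It remains to prove that $(\mathcal I,W)$ is free.

(i) Here $\mathcal I=\{1,\dots,r\}$. Suppose $\sum_{i<W}\sum_{j\le r}\beta_{ij}x_i(j)$ vanishes on all slow trajectories. Evaluating it on the slow eigenvectors and using (6), we find that

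$$\sum_{i<W}P_i(\lambda)\,e^{iT(a-\lambda)}$$

has $\nu\ge rW$ distinct real zeros. Here $P_i$ is the polynomial of degree below $r$ that represents $\sum_j\beta_{ij}\phi(j)$.

Unless all the $P_i$ vanish, such an exponential polynomial has at most $rW-1$ real zeros, by repeated use of Rolle's theorem [20]. So all the $P_i$ vanish, and $\sum_j\beta_{ij}\phi(j)=0$ for all $n$ eigenvectors. Hence $\beta=0$, which proves freeness.

(ii) Diagonal scaling turns the generator into $H_0+\mathrm{diag}(a)$, with $H_0$ symmetric and irreducible. We first show that, for almost every $a$, its spectrum is simple and all minors of its eigenvector matrix are nonzero. The use of the symmetric group for this purpose appears in [21].

For complex $a$ with all entries far apart, exactly one eigenvalue lies near each $a_j$. This region is connected, and it shows that the discriminant is not identically zero.

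Suppose $(H_0)_{ij}\ne0$ with $i\ne j$. Keep the other entries of $a$ very large and far apart, and move $a_i-a_j$ around one of the two branch points of the corresponding $2\times2$ block. Two eigenvalues stay close to those of the block and are exchanged, while the others return to themselves. By irreducibility, these transpositions generate all permutations of the eigenvalues.

For a set $\mathcal J$ of $|\mathcal I|$ eigenvalues, let $f_{\mathcal J}(a)$ be the principal minor on $\mathcal I$ of their spectral projector. It is locally analytic off the discriminant. For real $a$ it is the square of the $(\mathcal I,\mathcal J)$ minor of the orthogonal eigenvector matrix, so $\sum_{\mathcal J}f_{\mathcal J}=1$ by the Cauchy–Binet formula. If one $f_{\mathcal J}$ vanished on a real set of positive measure, analytic continuation would make them all vanish. This proves the assertion about minors.

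Fix such an $a$ and take the $|\mathcal I|W$ largest eigenvalues $\lambda$, whose modes are slow. Freeness follows if

$$\det\big[\phi_\lambda(j)e^{iT\lambda}\big]_{\lambda,(j,i)}\ne0.$$

Laplace expansion writes this determinant as a sum over ordered partitions $(\mathcal J_0,\dots,\mathcal J_{W-1})$ into sets of size $|\mathcal I|$. Each term is a nonzero constant times $\exp(T\sum_i i\sum_{\lambda\in\mathcal J_i}\lambda)$. The partition in increasing order has a strictly larger exponent than all the others. The determinant is therefore a nonzero analytic function of $T$, with at most countably many zeros. ∎

### B. Backward Euler models

For backward Euler stepping, neighboring groups of nodes must store common information at every spatial scale. Summing over dyadic scales is reminiscent of the lower bounds in [22].

**Theorem 5.** Consider a rod with $b$ vertices per node and $A=E^{-1}M$, where $E=M+TS$ has no zero entry next to the diagonal. Let $N_0$ be a power of two such that $3N_0b\le\nu$ and the first $2N_0$ nodes have no sensors. Then every $\rho$-stable filter satisfies

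$$\mu\ge\frac{\log_2(N_0/L)-4}{4L}.$$

The condition on $E$ always holds for lumped mass, and otherwise excludes finitely many $T$.

*Proof:* For an interval $\mathcal I$ of at least two vertices, let $U(\mathcal I,W)$ be the span of the functionals $x_0\mapsto x_i(j)$ with $j\in\mathcal I$ and $0\le i\le W$.

*Step 1: generators.* Take any adjacent vertices $h,h+1\in\mathcal I$. The space $U(\mathcal I,W)$ is spanned by

$$x_0(j)\ \ (j\in\mathcal I),\qquad x_i(h),\ x_i(h+1)\ \ (1\le i\le W). \tag{7}$$

This follows by induction on $i$, solving the rows of $Ex_i=Mx_{i-1}$ outward from $h,h+1$.

*Step 2: dimension.* If at least $W$ vertices lie on each side of $\mathcal I$, then

$$\dim U(\mathcal I,W)=|\mathcal I|+2W. \tag{8}$$

Step 1 gives the upper bound. For the lower bound, put $j=\min\mathcal I$. The left exterior enters the rows in $\mathcal I$ only through

$$g_i=E_{j,j-1}x_{i+1}(j-1)-M_{j,j-1}x_i(j-1),\qquad0\le i<W.$$

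By row $j$, these functionals belong to $U(\mathcal I,W)$. The same holds for their analogues $g_i'$ on the right.

Prescribe $x_0|_{\mathcal I}$, $g$ and $g'$ arbitrarily, and solve the rows in $\mathcal I$ up to time $W$. The left exterior is now a shorter rod with known forcing. One of its modes $(\lambda,\psi)$, with $\alpha=(1+T\lambda)^{-1}$, contributes to $g_i$ the quantity

$$\alpha^{i+1}T(S-\lambda M)_{j,j-1}\psi(j-1).$$

The coefficient of $\alpha^{i+1}$ is nonzero, and there are at least $W$ distinct values of $\alpha$. By the Vandermonde determinant, some exterior initial state produces the prescribed $g$. The same applies on the right, which proves (8).

*Step 3: restriction to slow modes.* By (6), an element of $U(\{1,\dots,2N_0b\},N_0)$ is represented on eigenvectors by a rational function of $\lambda$. Its numerator has degree at most $2N_0b-1+N_0<\nu$. If it vanishes on the slow modes, it therefore vanishes on all modes. So restriction to $X_\rho$ preserves the dimensions of all the spaces $U$ used below.

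*Step 4: counting.* Take the exact solution $z_k=Z_kx_k$ of Lemma 1. For a group $\mathcal G$ of nodes, let $V(\mathcal G)$ be the span of the components of $z_0^m$ and $x_0^m$, $m\in\mathcal G$, regarded as functionals on $X_\rho$. Divide the nodes $N_0+1,\dots,2N_0$ dyadically.

Consider a group of $s\ge8L$ nodes with vertex set $\mathcal I$, and put $W=\lceil s/(4L)\rceil$. Then $(W+1)L\le s/2-1$. The estimates of the two middle nodes up to time $W$ thus depend only on the initial memory of the group, which has no sensors. They are exact, so (7) gives $V(\mathcal G)\supset U(\mathcal I,W)$.

For two sibling groups, $U(\mathcal I,W)+U(\mathcal I',W)=U(\mathcal I\cup\mathcal I',W)$. By (8), the two summands intersect in dimension $2W$. Hence

$$\dim V(\mathcal G\cup\mathcal G')\le\dim V(\mathcal G)+\dim V(\mathcal G')-\frac{s}{2L}.$$

Let $D_s$ be the sum of $\dim V(\mathcal G)$ over the groups of size $s$. We have shown that $D_{2s}\le D_s-N_0/(4L)$ for $8L\le s\le N_0/2$. Also $D_s\le N_0(\mu+b)$, and $D_{N_0}\ge N_0b$ by Step 3. There are at least $\log_2(N_0/L)-4$ such doublings, and the claim follows. ∎

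## VII. Heat Conduction Examples

Consider a uniform rod with $M=I$, $S=\mathrm{tridiag}(-1,2,-1)$ and $b\ge2$ vertices per node. The eigenvalues of $S$ are $\lambda_i=4\sin^2(\pi i/(2n+2))$. Throughout, $b$, $T$ and $L$ are fixed and $N\to\infty$.

### Scenario 1

A single sensor measures the last vertex, and $\rho<1$ is fixed. Then A1 holds for all three models in (1), A3 holds, and $\nu$ is proportional to $N$. Theorems 1, 2, 4 and 5 give the least order of a $\rho$-stable filter:

| Model | Least order per node |
|---|---|
| Forward Euler | $\Theta(1)$ |
| Backward Euler | $\Theta(\log N)$ |
| Exact sampling | $\Theta(\sqrt N)$ |

### Scenario 2

Each node measures the last vertex of its subdomain, so that every isolated subdomain is observable. Let $A=e^{T(aI-S)}$ with $a\ge0$, and let $Q$ and $R$ be identity matrices.

A vector that vanishes at the sensors satisfies $\|x\|^2\le b^2x^\top Sx$. Moreover, $e^{-2TS}\le I-\tfrac14(1-e^{-8T})S$ by convexity. Therefore

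$$\|A(I-C^\top C)\|^2\le e^{2aT}\Big(1-\frac{1-e^{-8T}}{4b^2}\Big),$$

which is below one for small $a$, independently of $N$. The gain $C^\top$ then gives a uniformly bounded covariance, so A2 holds with $\gamma$ independent of $N$. By Theorem 3, order $O(\sqrt N)$ attains the Kalman covariance to any given accuracy with a sufficiently large fixed $L$.

This order is needed even for much weaker goals. Let $a>0$, and suppose the noise-free error of a continuous filter merely stays bounded, uniformly over $\|x_0\|\le1$. The filter then has rate $e^{aT/2}$, and Theorem 4 gives $\mu=\Omega(\sqrt N)$.

If $a=0$, Theorem 4 gives $\nu<3bL(2\mu+1)^2$. For bounded $\mu$ and large $N$, mode $\nu+1$ is not slow, and so

$$1-\rho\le T\lambda_{\nu+1}\le T\Big(\frac{3\pi L(2\mu+1)^2}{N}\Big)^2.$$

The asymptotic decay exponent of a continuous filter of bounded order thus exceeds that of the unobserved rod by at most a constant factor.

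## VIII. Conclusions

Collective detectability suffices for decentralized estimation with nodes of order at most proportional to $\sqrt N$, and of bounded order for explicit local models. For the rod with one end sensor, the three standard time discretizations require $\rho$-stable filters of constant, logarithmic and square-root order. For the exactly sampled rod with a sensor in every subdomain, square-root order is necessary for convergence at a size-independent rate and sufficient for nearly optimal accuracy.

The lower bounds concern exact convergence, or bounded error for unstable fields. They do not exclude small filters whose residual error is a very small fraction of the field. Two gaps remain in higher dimensions. For generic exactly sampled lumped-mass plates with $\nu$ proportional to $N$, the least order lies between $N^{1/3}$ and $N^{1/2}$. For backward Euler stepping with consistent mass on general planar meshes, it is not shown here whether logarithmic order suffices.

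## References

[1] G. Battistelli, L. Chisci, N. Forti, S. Selleri, and G. Pelosi, "Decentralized consensus finite-element Kalman filter for field estimation," arXiv:1604.02392, 2016.

[2] S. Park and N. C. Martins, "Design of distributed LTI observers for state omniscience," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] L. Wang and A. S. Morse, "A distributed observer for a time-invariant linear system," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[5] W. Han, H. L. Trentelman, Z. Wang, and Y. Shen, "Towards a minimal order distributed observer for linear systems," *Syst. Control Lett.*, vol. 114, 2018.

[6] R. Zhao, G. Yang, J. Fleming, and B. Chen, "Distributed state estimation for discrete-time LTI systems: the design trilemma and a novel framework," arXiv:2603.20144, 2026.

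[7] G. Fattore, M. E. Valcher, R. Gao, and G.-H. Yang, "Distributed observer design for discrete-time LTI systems via Jordan canonical form," arXiv:2605.00210, 2026.

[8] U. A. Khan and J. M. F. Moura, "Distributing the Kalman filter for large-scale systems," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[9] M. Farina and R. Carli, "Partition-based distributed Kalman filter with plug and play features," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[10] M. Farina, P. Colaneri, and R. Scattolini, "Block-wise discretization accounting for structural constraints," *Automatica*, vol. 49, 2013.

[11] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023.

[12] X. Cheng, D. Sanz-Alonso, and N. Waniorek, "Time-uniform accuracy of ensemble Kalman filters with localization," arXiv:2609.23927, 2026.

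[13] J. P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, vol. 12, 1976.

[14] A. Griewank, "Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation," *Optim. Methods Softw.*, vol. 1, 1992.

[15] D. Coppersmith and M. Jakobsson, "Almost optimal hash sequence traversal," in *Financial Cryptography*, 2002.

[16] H. T. Kung, "Why systolic architectures?" *Computer*, vol. 15, 1982.

[17] C. Lubich and A. Schädle, "Fast convolution for nonreflecting boundary conditions," *SIAM J. Sci. Comput.*, vol. 24, 2002.

[18] M. S. Paterson and L. J. Stockmeyer, "On the number of nonscalar multiplications necessary to evaluate polynomials," *SIAM J. Comput.*, vol. 2, 1973.

[19] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[20] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Part V. Springer, 1976.

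[21] T. Emmrich, "Chebotarëv's nonvanishing minors for eigenvectors of random matrices and graphs," preprint, 2023.

[22] M. Pătraşcu and E. D. Demaine, "Logarithmic lower bounds in the cell-probe model," *SIAM J. Comput.*, vol. 35, 2006.
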